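# A Sharp Limit on the Value of Failure Mode Information in Partially-Observed Gaussian Change Detection When Search Dominates

Claude

*Autonomous unpublished manuscript*

## Abstract

When only $q$ of $p$ sensors can be read at each time, Zhao, Hu, Mei and Yan (2022) showed empirically that a list of the possible failure modes can shorten the detection delay. We determine how large this improvement can be for independent standard Gaussian sensors. The change is a mean shift with at most $s$ nonzero entries, each at most 1 in absolute value, and with Euclidean norm at least $\rho$. We let $S=s/\max(1,\rho^2)\to\infty$ and assume that the search for an affected sensor takes much longer than its confirmation and much less than the in-control average run length. Without the list, the minimax delay is asymptotic to $\sqrt{2/(\pi e)}\;p\log S/(q\rho^2)$. Now suppose the list is evenly spread over the sensors, for example translation invariant with smallest norm $\rho$. Then no procedure can use it to shorten the worst-case delay by more than a factor $(1+o(1))\log S/\sqrt{2\pi e}$, and this constant is best possible. The constants come from a sharp inequality for stopping times of an i.i.d. $N(\theta,1)$ sequence:
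$$\mathbb E_0\tau\ \ge\ \sqrt{\frac{2}{\pi e}}\int_{\mathbb R}\frac{\mathbb P_\theta(\tau=\infty)}{|\theta|^3}\,d\theta .$$

## 1 Introduction

A monitored production line often has far more sensors than can be read in real time. The monitor must then decide where to look as well as when to raise an alarm. Engineers may also know which patterns of change can occur. In a forming process, each root cause moves a particular group of variables. In thermal imaging, a defect warms a cluster of neighboring pixels.

Zhao et al. (2022) built their MTSSRP method on such knowledge. It keeps one Shiryaev–Roberts statistic per failure mode, whereas the earlier TRAS (Liu et al., 2015) and TSSRP (Zhang and Mei, 2020) methods keep one statistic per sensor. In one of their experiments the delay falls from 61.19 to 26.49. Their theorems concern the average run length and eventual isolation, and do not bound the delay. This leaves open how much a better algorithm, or a more favorable list of modes, could gain.

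There are two challenges. 1) The comparison must be between the best procedures with and without the list, so lower bounds must cover every adaptive sampling rule. 2) Without the list, the change may be strong on a few sensors or faint on many. The monitor must serve all these magnitudes at once, and a sharp answer needs the exact cost of doing so.

We find this cost for Gaussian mean shifts in the search-dominated regime, defined by condition (A) below. With $s$, $\rho$ and $S$ as in the abstract, the results are as follows.

* The minimax delay without the list is $(1+o(1))\sqrt{2/(\pi e)}\,p\log S/(q\rho^2)$. A procedure that examines each sensor separately attains it.
* The gain from a list is at most $(1+o(1))\,\beta\log S/\sqrt{2\pi e}$. Here $\beta\ge1$ measures the advantage of the best fixed allocation of readings, and equals 1 for evenly spread lists.
* Non-overlapping modes attain this bound for every fixed $\beta$. For suitable parameters, so does a translation-invariant list, in which no sensor is special.

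Section 2 reviews earlier work. Section 3 gives the formulation and the algorithm, and Section 4 states the results. Section 5 constructs the extremal failure modes, and Section 6 concludes. The proofs are in the appendices.

## 2 Literature Review

We group the related work into three categories.

The first is change detection under sampling control. Xu et al. (2021) proved second-order optimality of cyclic CUSUM sampling when one stream changes to a known distribution. For a finite list of post-change distributions, Gopalan et al. (2021) gave an information bound, and Veeravalli et al. (2024) obtained the first-order optimal delay. These optimality results let the false alarm rate vanish in a fixed system, so confirmation dominates the delay. Cao (2026) optimizes the allocation of restarted tests with prescribed alternatives. Kartzman et al. (2026) and the survey of Halme and Koivunen (2026) describe further multi-stream procedures.

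The second is adaptive search for a rare signal. Lai et al. (2011) showed that restarted likelihood ratio tests are optimal when the alternative is known. Castro (2014) found that, for signals of one magnitude, symmetric structural assumptions on the support give little help in adaptive detection. Proposition 6 is a change-point counterpart of that observation. The work closest to our upper bound is Jamieson et al. (2016), who adapt to unknown rarity and magnitude at the price of logarithmic factors by trying a geometric grid of guesses. Lower bounds that add up the effort spent on different magnitudes go back to Farrell (1964); see also Chen et al. (2017). We know of no published result that gives the exact constant for this search problem, or the largest possible value of failure mode information.

The third is boundary crossing. Square-root boundaries were studied by Breiman (1967) and Shepp (1967), and Davis (1976) used self-similar supermartingales to prove sharp moment inequalities for stopping times. Our potential function follows that method. Our screening rule is a discrete form of the method of images (Daniels, 1982; Lerche, 1986), and its release time is a maximal coupling time (Griffeath, 1975). We have not found Theorem 2 in this literature.

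## 3 Proposed Methodology

### 3.1 Problem Formulation and Background

The vectors $\mathbf X_1,\mathbf X_2,\ldots\in\mathbb R^p$ are independent. Their law is $N(0,I_p)$ up to an unknown time $\nu\ge0$ and $N(\mu,I_p)$ afterwards. At each time a procedure reads $q$ coordinates, chosen from its past readings and independent randomization. It raises an alarm at a stopping time $T\ge1$. For a set $\mathcal M$ of shifts and an average run length $\gamma\ge1$, the minimax delay is
$$D(\mathcal M)=\inf_{\mathbb E_\infty T\ge\gamma}\ \sup_{\mu\in\mathcal M}\ \sup_{\nu}\ \mathbb E_{\nu,\mu}(T-\nu\mid T>\nu).$$
The infimum is over both sampling and stopping rules. Our upper bounds hold conditionally on the whole pre-change history, so all results also hold for Lorden's criterion.

For $1\le s\le p$ and $\rho>0$, the possible shifts are
$$\Theta=\{\mu\in\mathbb R^p:\ \|\mu\|_0\le s,\ \|\mu\|_2\ge\rho,\ \|\mu\|_\infty\le1\}.$$
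A *dictionary* of failure modes is a finite nonempty set $\mathcal M\subset\Theta$. Let $\overline{\mathcal M}$ be the set of all coordinate permutations of its elements. We define the *gain* of the dictionary by
$$G(\mathcal M)=\frac{D(\overline{\mathcal M})}{D(\mathcal M)}\ \le\ \frac{D(\Theta)}{D(\mathcal M)} .$$
A procedure that treats the sensors exchangeably has worst-case delay at least $D(\overline{\mathcal M})$ on $\mathcal M$, however it is tuned. This includes TRAS and TSSRP with common local statistics, exchangeable initialization and random tie-breaking.

A dictionary can also help in an elementary way, by showing that some sensors are not worth reading. We measure this by
$$\beta(\mathcal M)=\frac p{\rho^2}\,\min_\pi\max_j\sum_{\mu\in\mathcal M}\pi(\mu)\mu_j^2
=\frac p{\rho^2}\,\max_\omega\min_{\mu\in\mathcal M}\sum_j\omega_j\mu_j^2\ \ge 1 .$$
Here $\pi$ and $\omega$ range over probability vectors on the modes and on the sensors, and the equality is the minimax theorem. We call $\mathcal M$ *evenly spread* if $\beta(\mathcal M)=1$. This holds whenever $\mathcal M$ contains all cyclic translates of a vector of norm $\rho$.

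Write $\varphi_n$ for the $N(0,n)$ density, $\varphi=\varphi_1$, and $\kappa=2\varphi(1)=\sqrt{2/(\pi e)}$. Put
$$r=\min(1,\rho),\qquad S=\frac{sr^2}{\rho^2},\qquad \lambda=\log S,\qquad L=\log(2q\gamma),\qquad D^*=\frac{\kappa\,p\,\lambda}{q\rho^2}.$$
All of $p,q,s,\rho,\gamma$ may vary, subject to
$$S\to\infty,\qquad sL/\rho^2=o(D^*),\qquad D^*=o(\gamma).\tag{A}$$
Confirming a shift of size $\rho/\sqrt s$ on one sensor takes on the order of $sL/\rho^2$ readings. The middle condition, which is the same as $qsL=o(p\log S)$, therefore says that search dominates. Condition (A) implies that $D^*$, $\gamma$ and $p/q$ tend to infinity.

### 3.2 Proposed Algorithm

The algorithm uses no dictionary. It has parameters $d>0$ and $a,\eta\in(0,1]$. Let $n_i=\lceil 2^{i+3}/(\eta a^2)\rceil$, and let $J$ be the least nonnegative integer with $2^J/\eta\ge L$. Define
$$u_n(y)=\tfrac12\varphi_n(y-d)+\tfrac12\varphi_n(y+d)-\varphi_n(y),$$
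$$g_1=u_1+\varphi,\qquad g_n=u_{n-1}^+*\varphi\quad(n\ge2).$$
Since $u_{n-1}*\varphi=u_n$, we have $g_n\ge u_n^+$. Also $g_n>0$.

1. **Sampling.** Split the sensors into $q$ nonempty groups of size at most $\lceil p/q\rceil$. Each group examines one sensor at a time, and we call an examination a *probe*. When the sensor is released, the group draws its next sensor uniformly at random.
2. **Screening.** Draw $\xi=\pm d$ with equal probabilities. Let $Y_n$ be $\xi$ plus the sum of the first $n$ readings of the probe. After reading $n\le n_0$, keep the sensor with probability $u_n^+(Y_n)/g_n(Y_n)$, and release it otherwise.
3. **Confirmation.** If the sensor is still kept after $n_0$ readings, take fresh batches of sizes $n_0,\ldots,n_J$. Release it at the first batch whose mean has absolute value below $a/2$.
4. **Detection decision.** Raise the alarm when a probe passes all its batches.

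**Proposition 1.** *Let $\tau$ be the release time of the screening rule, run without the limit $n_0$ on i.i.d. $N(\theta,1)$ readings. Put $w(\theta)=\frac12(1-e^{-|\theta|d})^2$. For all $\theta$ and $n\ge1$,*
$$w(\theta)\ \le\ \mathbb P_\theta(\tau>n)\ \le\ e^{2|\theta|d}\Big(w(\theta)+\frac{\varphi(1)d^2}{n}\Big).$$

Thus a small shift $\theta$ survives with probability at least about $d^2\theta^2/2$, whatever its magnitude. The expected cost on an unaffected sensor grows only logarithmically in $n_0$.

### 3.3 Choice of Parameters

Under (A) we take
$$\eta=\max\Big\{\lambda^{-1/4},\Big(\frac{sL}{\rho^2D^*}\Big)^{1/6}\Big\}\to0,\qquad d=\frac\eta r,\qquad a=\frac{\eta\rho}{\sqrt s}.\tag{1}$$
Then $w$ is nearly quadratic on $[-r,r]$. The entries of $\mu$ smaller than $a$ in absolute value contribute at most $\eta^2\rho^2$ to $\|\mu\|_2^2$.

## 4 Properties of the Algorithm and Limits of Failure Mode Information

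We first bound what any rule can achieve on a single sensor.

**Theorem 2 (Cost of Covering All Magnitudes).** *Every possibly randomized stopping time $\tau$ of an i.i.d. $N(\theta,1)$ sequence satisfies*
$$\mathbb E_0\tau\ \ge\ \kappa\int_{\mathbb R}|\theta|^{-3}\,\mathbb P_\theta(\tau=\infty)\,d\theta .$$
*The constant $\kappa=\sqrt{2/(\pi e)}$ cannot be increased.*

For comparison, stop a Brownian motion with drift $\theta$ on the line $ct-\epsilon$, with $c,\epsilon>0$, as a likelihood ratio test does. Then $\mathbb E_0\tau=\epsilon/c$ and $\mathbb P_\theta(\tau=\infty)\le2\epsilon(\theta-c)^+$, so the integral is at most $\mathbb E_0\tau$. Any random mixture of such tests therefore misses the constant by a factor of at least $1/\kappa\approx2.07$.

**Theorem 3 (Delay Without Failure Mode Information).** *Under (A), $D(\Theta)=(1+o(1))D^*$. The algorithm of Section 3.2 with parameters (1) attains this value.*

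With a dictionary, a standard divergence argument gives the following bound.

**Proposition 4.** *If $\gamma\to\infty$ and $p/(q\rho^2)=o(\gamma)$, then, uniformly over dictionaries,*
$$D(\mathcal M)\ge(1-o(1))\,\frac{2p}{q\rho^2\beta(\mathcal M)} .$$

The ratio of these two bounds is the largest possible gain.

**Theorem 5 (Largest Gain).**

*(i) Under (A), uniformly over dictionaries,*
$$G(\mathcal M)\le\frac{D(\Theta)}{D(\mathcal M)}\le(1+o(1))\,\beta(\mathcal M)\,\frac{\log S}{\sqrt{2\pi e}} .$$

*(ii) Under (A), for every fixed $\beta_0\ge1$ there are dictionaries of modes with disjoint supports such that $\beta(\mathcal M)\to\beta_0$ and $G(\mathcal M)\sim\beta_0\log S/\sqrt{2\pi e}$.*

*(iii) Along some sequence of parameters that satisfies (A) with $q=1$, there are evenly spread dictionaries, invariant under cyclic translation, with $G(\mathcal M)\sim\log S/\sqrt{2\pi e}$.*

Part (i) applies to MTSSRP and to every possible improvement of it, including procedures that also isolate the mode. Parts (ii) and (iii) show that the full gain can occur even against a competitor that knows the modes up to the labeling of the sensors.

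The logarithm comes from the presence of many magnitudes. With one dominant magnitude it disappears.

**Proposition 6.** *Suppose every mode of $\mathcal M$ has at least $k\ge1$ entries that are at least $\delta>0$. If $\delta\to0$, $qsL=o(p)$, and the hypotheses of Proposition 4 hold, then*
$$G(\mathcal M)\le(1+o(1))\,\beta(\mathcal M)\,\frac{\rho^2}{k\delta^2}.$$

For example, let the modes be equal blocks that partition the sensors and carry a common shift $\delta$, as in the first simulation scenario of Zhao et al. (2022). Under these hypotheses the gain tends to 1. Their experiment has $qsL>p$, so it lies outside this regime and is not contradicted.

## 5 Extremal Failure Modes

Put
$$a_1=\frac{\lambda^2\rho}{\sqrt s},\qquad a_2=\frac r{\lambda^2},\qquad h=\frac{\rho}{\lambda\sqrt p},$$
so that $a_2^2/a_1^2=S/\lambda^8$. Both constructions contain, to within $h$, every magnitude between $a_1$ and $a_2$, with both signs.

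### 5.1 Scenario 1: the non-overlapping case

For each $i\ge0$ with $\theta_i:=a_1+ih\le a_2$, take two blocks of $k_i=\lceil\rho^2/\theta_i^2\rceil$ sensors. One carries the shift $\theta_i$ and the other $-\theta_i$. Since $\lambda^4\le\rho^2/\theta_i^2\le s/\lambda^4$, these modes lie in $\Theta$ and have squared norm at most $(1+\lambda^{-4})\rho^2$. Their total size is at most
$$4\rho^2\big(a_1^{-2}+(ha_1)^{-1}\big)=4s/\lambda^4+4\sqrt{ps}/\lambda=o(p).$$
Place them disjointly among the first $p'=\lfloor p/\beta_0\rfloor$ sensors. Cut the rest of these $p'$ sensors into blocks of sizes between $k_0$ and $2k_0$, and give a block of size $k$ the shift $\rho/\sqrt k$. Each block is one mode.

### 5.2 Scenario 2: the overlapping case

In Scenario 1, the dictionary tells the monitor which magnitude to expect at each sensor. In Scenario 2 all sensors play the same role, and the modes are periodic stripes of unknown phase.

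Let $S\to\infty$. Let $P_1$ be the least prime at or above $S\lambda^4/2$, and $P_{i+1}$ the least prime at or above $(1+1/\lambda)P_i$. Stop at the first $P_I>2S^2/\lambda^4$. Then $I=O(\lambda^2)$, and $\max_iP_{i+1}/P_i\to1$ by the prime number theorem. Set
$$p=P_1\cdots P_I,\quad q=1,\quad s=p/S,\quad\rho^2=p/S^2,\quad\gamma=S^3,\quad\delta_i=\sqrt{P_i}/S .$$
Here $\rho\ge1$ and $D^*=\kappa S^2\lambda$, so (A) holds. The modes are
$$\mu_j=(-1)^i\,\vartheta\,\mathbf 1\{j\equiv c\bmod P_i\},\qquad j\in\mathbb Z/p\mathbb Z,$$
for all $i\le I-2$, all residues $c$, and all $\vartheta\in(\delta_i+h\mathbb Z)\cap[\delta_i,\delta_{i+2}]$. By the Chinese remainder theorem, one reading can test a freely chosen phase of every period. A monitor that knows this dictionary can therefore search all magnitudes simultaneously.

## 6 Conclusion

For bounded sparse Gaussian mean shifts in the search-dominated regime, an evenly spread dictionary is worth at most a factor $(1+o(1))\log S/\sqrt{2\pi e}$ in delay, and the constant is sharp. We make no claim for dependent sensors, or when confirmation is a substantial part of the delay. Our translation-invariant example needs $p$ superpolynomial in $S$. We do not know whether such an example can attain the same constant with $p$ polynomial in $S$.

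## Appendix A: Proof of Proposition 1

By induction on $n$, $\mathbb P_0(\tau>n,\ Y_n\in dy)=u_n^+(y)\,dy$. We have $\int u_n=0$ and
$$u_n(y)=\frac12\int_{-d}^d(d-|x|)\,\varphi_n''(y+x)\,dx,\qquad\int|\varphi_n''|=\frac{4\varphi(1)}n .$$
Hence $\int u_n^+=\int u_n^-\le\varphi(1)d^2/n$.

Write $\Lambda_\theta(x,n)=e^{\theta x-n\theta^2/2}$. A change of measure gives $\mathbb P_\theta(\tau>n)=\mathbb E_0[\Lambda_\theta(Y_n-\xi,n);\tau>n]$. This lies within a factor $e^{\pm|\theta|d}$ of
$$\int u_n^+(y)\Lambda_\theta(y,n)\,dy=\cosh(\theta d)-1+\int u_n^-(y)\Lambda_\theta(y,n)\,dy .$$
Since $\cosh(\theta d)-1=e^{|\theta|d}w(\theta)$, the lower bound follows.

For the upper bound, $u_n(y)<0$ means $\cosh(yd/n)<e^{d^2/(2n)}$. For $x\ge0$,
$$\operatorname{arccosh}(e^x)=x+\log\big(1+\sqrt{1-e^{-2x}}\big)\le x+\sqrt{2x}.$$
So the even function $u_n^-$ is supported in $|y|\le\sqrt n+d/2$. On this set $\cosh(\theta y)e^{-n\theta^2/2}\le e^{|\theta|d/2}$. Therefore $\int u_n^-\Lambda_\theta\le e^{|\theta|d/2}\varphi(1)d^2/n$, which gives the upper bound. ∎

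We also record three facts about confirmation. By the Gaussian tail bound, batch $i$ passes with probability at most $2e^{-2^i/\eta}$ when $\theta=0$. It fails with probability at most $e^{-2^i/\eta}$ when $|\theta|\ge a$. Consequently:

* **(C1)** For $\theta=0$, all batches pass with probability at most $2e^{-L}=1/(q\gamma)$.
* **(C2)** For $\theta=0$, the mean length is at most an absolute constant times $n_0$.
* **(C3)** For $|\theta|\ge a$, all batches pass with probability at least $1-2e^{-1/\eta}$.

Facts (C2) and (C3) also hold with $J=\infty$.

## Appendix B: Proof of Theorem 2

Let $v(z)=0$ for $0\le z\le1$, and
$$v(z)=(z-1)^2+\int_1^z(z-y)^2e^{(y^2-1)/2}\,dy\qquad(z>1).$$
Put $V(x,t)=t\,v(|x|/\sqrt t)$ for $t>0$, and $V(0,0)=0$.

**Lemma 7.** *Let $n\ge1$ and $x\in\mathbb R$, or let $(x,n)=(0,0)$.*

*(a) If $Z\sim N(0,1)$, then $\mathbb EV(x+Z,n+1)\le V(x,n)+1$.*

*(b) There are numbers $\varepsilon_M$, independent of $(x,n)$ and tending to 0 as $M\to\infty$, such that for $M\ge e$,*
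$$\kappa\int_{\mathbb R}|\theta|^{-3}\Lambda_\theta(x,n)\,\mathbf 1\{\Lambda_\theta(x,n)>M\}\,d\theta\le(1+\varepsilon_M)V(x,n).$$

*Proof.* For $z>1$ we have $v'''(z)=2e^{(z^2-1)/2}=\kappa/\varphi(z)$. L'Hôpital's rule gives
$$v(z)\sim\frac{\kappa}{z^3\varphi(z)}\qquad(z\to\infty).\tag{2}$$

(a) On $z>1$ let $F=v''-zv'+2v$. Then $F(1+)=2$, $F'(1+)=0$ and $F''=v''''-zv'''=0$, so $F\equiv2$. Off the curve $|x|=\sqrt t$ it follows that
$$V_t+\tfrac12V_{xx}=\mathbf 1\{|x|>\sqrt t\}\le1 .$$
Since $v(1)=v'(1)=0$, the function $V$ is $C^1$ on $t>0$ and $V_x$ is locally Lipschitz. Itô's formula for Brownian motion holds for functions whose generalized derivatives $V_t,V_x,V_{xx}$ are locally bounded (Krylov, 1980, §2.10). As $V\ge0$, localization and Fatou's lemma give (a) for $n\ge1$.

By (2), $c_v=\mathbb Ev(|Z|)$ is finite. Averaging the case $n=1$ over $x\sim N(0,1)$ gives $2c_v\le c_v+1$. Thus $c_v\le1$, which is (a) at $(0,0)$.

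(b) At $(0,0)$ both sides vanish. Otherwise we may assume $z=x/\sqrt n\ge0$. Substitute $\theta=y/\sqrt n$. The indicator requires $yz-y^2/2>\log M\ge1$, hence $z^2>2\log M$ and $y>1/z$. So the integral is zero unless $z^2>2\log M$, and in that case it is at most
$$\frac n{\varphi(z)}\int_{1/z}^\infty y^{-3}\varphi(y-z)\,dy\le\frac n{z^3\varphi(z)}\Big[z^6\,\mathbb P(Z<-\sqrt z)+(1-z^{-1/2})^{-3}\Big].$$
Here we split the integral at $y=z-\sqrt z$. The bracket tends to 1 as $z\to\infty$, so (2) gives (b). ∎

*The inequality.* Let $x_n$ be the sum of the first $n$ readings, and let $\sigma=\min(\tau,n)$. Part (a) gives $\mathbb E_0V(x_\sigma,\sigma)\le\mathbb E_0\tau$. Part (b) and a change of measure then give
$$\kappa\int|\theta|^{-3}\,\mathbb P_\theta\big(\Lambda_\theta(x_\sigma,\sigma)>M\big)\,d\theta\le(1+\varepsilon_M)\,\mathbb E_0\tau .$$
For $\theta\neq0$, $\Lambda_\theta(x_n,n)\to\infty$ almost surely under $\mathbb P_\theta$. So the probability in the integrand has lower limit at least $\mathbb P_\theta(\tau=\infty)$ as $n\to\infty$. Apply Fatou's lemma and then let $M\to\infty$.

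*Sharpness.* Let $\tau$ be the release time of a probe with $d=1$, $J=\infty$ and fixed $\eta$, and let $a\to0$. Proposition 1 and (C2) give $\mathbb E_0\tau\le\varphi(1)\log n_0+O(1)=\kappa\log(1/a)+O(1)$. Proposition 1 and (C3) show that the integral is at least
$$(1-2e^{-1/\eta})\int_{|\theta|\ge a}|\theta|^{-3}w(\theta)\,d\theta=(1-2e^{-1/\eta})\log(1/a)+O(1).$$
Since $\eta$ can be arbitrarily small, $\kappa$ is best possible. ∎

## Appendix C: Proof of Theorem 3

### C.1 Upper bound

**Lemma 8.** *Give each sensor $j$ a probe that uses between 1 and $\ell$ readings. Let $m_j(\theta)$ be its mean length and $b_j(\theta)$ its alarm probability on $N(\theta,1)$ readings. Let each of the $q$ groups repeatedly draw its sensor $j$ with probability proportional to $\omega_j>0$.*

*(a) If $b_j(0)\le1/(q\gamma)$ for all $j$, then $\mathbb E_\infty T\ge\gamma$.*

*(b) Suppose $\sum_{j\in\Gamma}\omega_jm_j(\mu_j)\le A$ for every group $\Gamma$. Given any history up to $\nu$ with $T>\nu$, the expected delay is at most*
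$$2\ell+\frac A{\sum_j\omega_jb_j(\mu_j)} .$$

*Proof.* Let the groups continue forever, ignoring alarms.

(a) We may assume $T<\infty$ almost surely. Some alarming probe then starts at a time $t\le T$. At most $q$ probes start at time $t$, and the event $\{T\ge t\}$ is determined before they do. A union bound gives $1\le\sum_t\mathbb P_\infty(T\ge t)/\gamma$.

(b) We may assume the denominator is positive. In group $\Gamma$, the probes started after $\nu$ are i.i.d. and independent of the other groups. Call their mean length $m_\Gamma$ and their alarm probability $b_\Gamma$. List all these probes by starting time, breaking ties by group. The group of each probe is determined by the earlier probes in the list and those unfinished at $\nu$.

Let the first alarming probe in the list start at time $\nu+\sigma$. Let $N_\Gamma$ count the probes of group $\Gamma$ in the list up to and including that one. Wald's identity gives $\sum_\Gamma b_\Gamma\mathbb EN_\Gamma=1$. It also shows that the counted probes of group $\Gamma$ have expected total length $m_\Gamma\mathbb EN_\Gamma$.

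These probes cover the times $\nu+1,\ldots,\nu+\sigma-1$, except for at most $\ell-1$ steps used by the unfinished probe. Hence $m_\Gamma\mathbb EN_\Gamma\ge\mathbb E\sigma-\ell$, and
$$(\mathbb E\sigma-\ell)\sum_\Gamma b_\Gamma/m_\Gamma\le1 .$$
Finally, $\sum_\Gamma b_\Gamma/m_\Gamma\ge\sum_j\omega_jb_j(\mu_j)/A$ and $T-\nu\le\sigma+\ell$. ∎

Apply the lemma to the algorithm, with $\omega_j=1$ and parameters (1). By (C1), the run length constraint holds. Since $2^J\le2L$, the maximal length of a probe is $\ell=O(sL/(\eta^3\rho^2))$.

Put $c=e^{2\eta}\varphi(1)d^2$, and note that $w(r)\sim\eta^2/2$. For small $\eta$ and all $\theta$, the screening time satisfies
$$\mathbb P_\theta(\tau>n)\le\min(1,c/n)+w(\theta)/w(r).$$
For $|\theta|\le r$ this follows from Proposition 1, and for $|\theta|>r$ the last term exceeds 1. Sum over $n<n_0$. Bound the confirmation length by (C2) when $\theta=0$, and by its maximum otherwise. The mean length of a probe then satisfies
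$$m(\theta)\le m_0+\ell\Big(\frac c{n_0}+\frac{w(\theta)}{w(r)}\Big)\mathbf 1\{\theta\ne0\},\qquad m_0=1+c\big(\log(n_0/c)+O(1)\big).$$
Now $n_0/c$ is of order $S/\eta^5$, so $\log(n_0/c)\sim\lambda$. Also $d^2\lambda\ge\eta^2\lambda\to\infty$. Thus $m_0\sim\varphi(1)d^2\lambda$.

Fix $\mu\in\Theta$ and let $W=\sum_{j:|\mu_j|\ge a}w(\mu_j)$. We have $\sum_j\min(\mu_j^2,r^2)\ge\rho^2$, because either no entry is truncated or one term equals $\rho^2$. The entries below $a$ contribute at most $\eta^2\rho^2$ to this sum. Since $w(\theta)\ge e^{-2\eta}d^2\min(\theta^2,r^2)/2$,
$$W\ge(1-o(1))\,d^2\rho^2/2 .$$
Both $\sum_{j:|\mu_j|<a}w(\mu_j)$ and $sc/n_0$ are $O(sa^2d^2)=O(W)$. We may therefore take $A=\lceil p/q\rceil m_0+O(\ell W/\eta^2)$.

By Proposition 1 and (C3), $\sum_jb_j(\mu_j)\ge(1-o(1))W$. Uniformly over $\Theta$, the delay is at most
$$(1+o(1))\frac pq\cdot\frac{\varphi(1)d^2\lambda}{d^2\rho^2/2}+O\Big(\frac{sL}{\eta^5\rho^2}\Big)=(1+o(1))D^* .$$

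### C.2 From divergence to delay

Fix a procedure with $\mathbb E_\infty T\ge\gamma$ and an integer $1\le n\le\gamma/2$, and put $\alpha=n/\gamma$. As in Lai (1998), there is a $\nu$ with
$$\mathbb P_\infty(T\le\nu+n\mid T>\nu)\le\alpha .$$
Otherwise $\mathbb P_\infty(T>in)<(1-\alpha)^i$ for all $i\ge1$, which gives $\mathbb E_\infty T<\gamma$.

Fix this $\nu$ and put $T'=T-\nu$. Let $Q_\mu$ be the law under a change to $\mu$ at $\nu$, conditioned on $T>\nu$. A superscript $t$ denotes restriction to the history up to time $\nu+t$. Let $N_j$ and $x_j$ be the number and the sum of the readings of sensor $j$ during $(\nu,\nu+t]$. Then
$$\frac{dQ_\mu^t}{dQ_0^t}=\prod_j\Lambda_{\mu_j}(x_j,N_j),\qquad \mathrm{KL}(Q_\mu^t\|Q_{\mu'}^t)=\frac12\sum_j(\mu_j-\mu_j')^2\,\mathbb E_{Q_\mu}N_j .\tag{3}$$

**Lemma 9.** *Let each $\bar Q_\zeta$ be a mixture of the laws $Q_\mu$, and let $\pi$ be a distribution on the index $\zeta$. Suppose $\int\mathrm{KL}(Q_0^t\|\bar Q_\zeta^t)\,d\pi\le t/B$ for $0\le t\le n$. Then*
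$$\int\mathbb E_{\bar Q_\zeta}\min(T',n)\,d\pi\ \ge\ (1-\alpha)\,e^{-2\mathsf H(\alpha)}\,(1-e^{-n/B})\,B,$$
*where $\mathsf H$ is the binary entropy in nats.*

*Proof.* We have $Q_0(T'>t)\ge1-\alpha\ge1/2$. Data processing gives
$$\mathrm{KL}(Q_0^t\|\bar Q^t_\zeta)\ge-(1-\alpha)\log\bar Q_\zeta(T'>t)-\mathsf H(\alpha).$$
By Jensen's inequality, $\int\bar Q_\zeta(T'>t)\,d\pi\ge e^{-2\mathsf H(\alpha)}e^{-t/((1-\alpha)B)}$. Sum over $0\le t<n$ and bound the sum below by the integral over $[0,n]$. ∎

### C.3 Lower bound

Take $a_1,a_2,h$ from Section 5. Call a sequence of dictionaries *rich* if there is $\bar\rho\sim\rho$ with the following property. For each $\theta$ with $a_1\le|\theta|\le a_2$, some mode has exactly $k_\theta$ nonzero entries, all equal to a number $\theta'$, where
$$|\theta'-\theta|\le h,\qquad k_\theta\theta^2\le\bar\rho^2 .$$
Since a dictionary is finite, $k_\theta$ and $\theta'$ can be chosen piecewise constant.

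The dictionary of Scenario 1 is rich: round $|\theta|$ down to the grid and use $h/a_1\to0$. Because $\overline{\mathcal M}\subset\Theta$, the next lemma completes the proof of Theorem 3.

**Lemma 10.** *Under (A), rich dictionaries satisfy $D(\overline{\mathcal M})\ge(1-o(1))D^*$.*

*Proof.* Fix $R\ge1$ and use Section C.2 with $n=\lceil RD^*\rceil$, so that $\alpha\to0$. Let $\lambda'=\log(a_2^2/a_1^2)\sim\lambda$. Let $\pi$ have density $1/(\lambda'|\theta|)$ on $a_1\le|\theta|\le a_2$. Let $\bar Q_\theta$ be the mixture in which each sensor independently has shift $\theta$ with probability
$$f_\theta=\frac{k_\theta}p\le\frac{\bar\rho^2}{p\theta^2}\le\frac{\bar\rho^2}{pa_1^2}=O(\lambda^{-4}),$$
and shift 0 otherwise.

*Step 1: the divergence.* Write $\Lambda_j=\Lambda_\theta(x_j,N_j)$ and $\psi(y)=y-\log(1+y)$. Expectations in this step are under $Q_0$. By (3), the likelihood ratio of $\bar Q_\theta^t$ is $\prod_j(1+f_\theta(\Lambda_j-1))$. Since $\mathbb E\Lambda_j=1$,
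$$\mathrm{KL}(Q_0^t\|\bar Q_\theta^t)=\sum_j\mathbb E\,\psi\big(f_\theta(\Lambda_j-1)\big).$$
We have $\psi(y)\le y$ for $y\ge0$ and $\psi(y)\le y^2$ for $y\ge-1/2$. Also $(y-1)^2\le2M(y-1-\log y)$ for $0<y\le M$ and $M\ge1$. Since $\mathbb E(\Lambda_j-1-\log\Lambda_j)=\theta^2\mathbb EN_j/2$, splitting at $\Lambda_j=M$ gives
$$\mathrm{KL}(Q_0^t\|\bar Q_\theta^t)\le f_\theta\sum_j\mathbb E[\Lambda_j;\Lambda_j>M]+Mf_\theta^2\theta^2qt .$$
By Lemma 7(a), each reading raises $\sum_jV(x_j,N_j)$ by at most 1 in conditional mean. So the mean of this sum is at most $qt$, under any sampling rule. Integrating against $\pi$ and applying Lemma 7(b) with $M=\lambda$ gives
$$\int\mathrm{KL}(Q_0^t\|\bar Q_\theta^t)\,d\pi\le\frac{\bar\rho^2qt}{p\lambda'}\Big(\frac{1+\varepsilon_M}\kappa+\frac{M\bar\rho^2}{pa_1^2}\Big)=(1+o(1))\frac t{D^*}.$$
Lemma 9 yields
$$\int\mathbb E_{\bar Q_\theta}\min(T',n)\,d\pi\ge(1-e^{-R}-o(1))D^* .\tag{4}$$

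*Step 2: passing to the dictionary.* Let $\tilde Q_\theta$ be the mixture with shift $\theta'$ on a uniformly random set of exactly $k_\theta$ sensors. It is a mixture over $\overline{\mathcal M}$.

Realize the two random supports as initial segments of one uniformly random ordering of the sensors. Their lengths are $k_\theta$ and an independent $k'\sim\mathrm{Bin}(p,f_\theta)$. Call the smaller set $U_-$ and the larger $U_+$. Given $k'$ and $U_-$, each sensor outside $U_-$ belongs to $U_+$ with probability at most $2|k'-k_\theta|/p$. Since $\mathbb E|k'-k_\theta|\le\sqrt{k_\theta}$, formula (3) gives
$$\mathbb E\,\mathrm{KL}\big(Q^n_{\theta\mathbf 1_{U_-}}\big\|Q^n_{\theta\mathbf 1_{U_+}}\big)\le\frac{\theta^2\sqrt{k_\theta}\,qn}p\le\frac{\bar\rho a_2qn}p=O(1/\lambda).$$
Replacing $\theta$ by $\theta'$ on a fixed support costs a divergence of at most $h^2qn/2=O(1/\lambda)$.

By Pinsker's inequality and convexity, $\bar Q_\theta^n$ and $\tilde Q_\theta^n$ are at total variation distance $O(\lambda^{-1/2})$, uniformly in $\theta$ and in the procedure. As $\min(T',n)=O(D^*)$, inequality (4) also holds for $\tilde Q_\theta$. Its left side is then at most the worst-case delay over $\overline{\mathcal M}$. Let $R\to\infty$. ∎

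## Appendix D: Proof of Proposition 4

Let $\pi$ attain the minimum in $\beta=\beta(\mathcal M)$. By (3), $\sum_\mu\pi(\mu)\,\mathrm{KL}(Q_0^t\|Q_\mu^t)\le\beta\rho^2qt/(2p)$. Apply Lemma 9 with $B=2p/(q\rho^2\beta)$ and $n=\lceil2Rp/(q\rho^2)\rceil$ for fixed $R$. Then $\alpha\to0$ and $n/B\ge R$. Let $R\to\infty$. ∎

## Appendix E: Proof of Theorem 5

Part (i) follows from Theorem 3 and Proposition 4, since $\kappa/2=1/\sqrt{2\pi e}$. The other parts use a truncated sequential probability ratio test as the probe.

**Lemma 11.** *Let $0<|\delta|\le1$, $0<\eta\le1$ and $L'\ge1$. Release the sensor as soon as the likelihood ratio $\Lambda_\delta$ of its readings is at most $e^{-\eta}$. Alarm if it is still kept after $\ell_\delta=\lceil8L'/\delta^2\rceil\le9L'/\delta^2$ readings. This probe satisfies*
$$b(0)\le2e^{-L'},\qquad m(0)\le\frac{2(\eta+2|\delta|)}{\delta^2},\qquad b(\theta)\ge1-e^{-\eta}\ \text{ whenever }\theta/\delta\ge1 .$$

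*Proof.* Markov's inequality for $\Lambda_\delta^{1/2}$ gives $b(0)\le e^{\eta/2}e^{-\ell_\delta\delta^2/8}\le2e^{-L'}$.

Under $\theta=0$, the increments $\Delta$ of $-\log\Lambda_\delta$ are $N(\delta^2/2,\delta^2)$. A normal law has decreasing mean residual life. So the mean overshoot of the level $\eta$ is at most $\mathbb E(\Delta\mid\Delta>0)\le2\mathbb E\Delta^+\le2|\delta|$, and Wald's identity bounds $m(0)$.

Under $\theta=\delta$, a change of measure shows that release has probability at most $e^{-\eta}$. Increasing $\theta/\delta$ raises the path of $\Lambda_\delta$ when the noise is held fixed, which gives the last claim. ∎

*Part (ii).* Use Scenario 1. All modes are supported on $p'$ sensors, so $\beta\ge p/p'$. Weighting each mode by its block size gives $\beta\le(1+\lambda^{-4})p/p'$. Hence $\beta\to\beta_0$.

Split these $p'$ sensors into $q$ groups of size at most $\lceil p'/q\rceil$. Give each sensor the probe of Lemma 11, with $\delta$ equal to the shift of its block, $\eta=1/\lambda$ and $L'=L$. Give it the weight $\omega_j=\delta^2$. Every shift satisfies $a_1/2\le|\delta|\le\lambda^{-2}$, and every block has at most $4s/\lambda^4$ sensors. By (A), Lemma 8 applies with
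$$A=2\lceil p'/q\rceil(\eta+2\lambda^{-2})+\frac{36Ls}{\lambda^4}\sim\frac{2\eta p'}q,\qquad\ell\le\frac{36Ls}{\lambda^4\rho^2}=o\Big(\frac p{q\rho^2}\Big).$$
Moreover $\sum_j\omega_jb_j(\mu_j)\ge\rho^2(1-e^{-\eta})$ for every mode. Thus $D(\mathcal M)\le(1+o(1))\,2p/(q\rho^2\beta_0)$. Lemma 10 gives $G(\mathcal M)\ge(1-o(1))\beta_0\kappa\lambda/2$, and part (i) gives the reverse inequality.

*Part (iii).* Use Scenario 2. Each mode has $p/P_i\le s$ nonzero entries, of size $O(\lambda^{-2})$, and squared norm at least $(p/P_i)\delta_i^2=\rho^2$. So $\mathcal M\subset\Theta$. The dictionary is translation invariant and contains a mode of norm $\rho$, so $\beta=1$.

We have $\delta_1\sim\delta_2\sim a_1/\sqrt2$ and $\delta_{I-1}\sim\delta_I\sim\sqrt2a_2$. Hence, for either parity of $i$, the intervals $[\delta_i,\delta_{i+2}]$ cover $[a_1,a_2]$. On such an interval $(p/P_i)\theta^2\le\rho^2P_{i+2}/P_i\sim\rho^2$. The dictionary is therefore rich, and $D(\overline{\mathcal M})\ge(1-o(1))\kappa S^2\lambda$.

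To bound $D(\mathcal M)$, run one copy of the procedure of Lemma 8 for each $i\le I-2$. Copy $i$ has a single group, whose sensors are the $P_i$ residues, with equal weights. It uses the probe of Lemma 11 with $\delta=(-1)^i\delta_i$, $\eta=1/\lambda$ and $L'=\log(2I\gamma)=O(\lambda)$. At each time, read an actual sensor that is congruent to every requested residue, and pass the reading to all copies. Alarm as soon as one copy does.

The union bound in Lemma 8(a) does not need independence between copies, and it gives $\mathbb E_\infty T\ge\gamma$. Under a mode with period $P_i$ and phase $c$, copy $i$ receives mean $(-1)^i\vartheta$ when it requests $c$ and mean 0 otherwise. This holds whatever the other copies request. Its maximal probe length is $\ell=O(S/\lambda^3)$. By Lemma 8(b), the delay is at most
$$2\ell+\frac{2P_i(\eta+2\delta_i)/\delta_i^2+\ell}{1-e^{-\eta}}=(2+o(1))S^2 .$$
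So $G(\mathcal M)\ge(1-o(1))\kappa\lambda/2$, and part (i) gives the reverse inequality. ∎

## Appendix F: Proof of Proposition 6

Choose $\eta\to0$ so slowly that $\delta/\eta\to0$ and $qsL/(p\eta)\to0$. Give every sensor the probe of Lemma 11 with this $\delta$, this $\eta$ and $L'=L$, and use equal weights. By Lemma 8,
$$D(\overline{\mathcal M})\le2\ell_\delta+\frac{2\lceil p/q\rceil(\eta+2\delta)/\delta^2+s\ell_\delta}{k(1-e^{-\eta})}=(1+o(1))\frac{2p}{qk\delta^2}.$$
Divide by the bound of Proposition 4. ∎
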